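\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\epsilon}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{H\"older continuity in Kellerer's theorem on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kellerer's theorem provides a Markov martingale for every family of probability measures on the line that increases in the convex order. We show that this martingale can be chosen to depend on the family in a H\"older continuous way. The constants do not depend on the number of marginals, and no regularity or ellipticity is assumed. If the put prices of two families differ by at most $\epsilon$, uniformly in strike and time, then the transition operators, in quantile coordinates, differ by at most $\sqrt{6\epsilon}$ as operators from $\dot H^1$ to $L^2$. If all marginals lie in a fixed bounded interval, the laws at any fixed number of dates differ by $O(\sqrt\epsilon\log^3(1/\epsilon))$ in adapted Wasserstein distance. No choice of martingales has an exponent better than $1/2$. By a theorem of Lowther, our choice includes every continuous strong Markov martingale.
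\end{abstract}

\maketitle

\section{Introduction and main result}

Approximations of two probability measures in the convex order are often no longer ordered, and then no martingale has them as marginals. Alfonsi, Corbetta and Jourdain \cite{ACJ} repair this defect with Wasserstein projections. Jourdain, Margheriti and Pammer \cite{JMP} proved that on the line the repair is Lipschitz continuous. We study the step for which the repair is made, the passage from the marginals to a martingale. We look for error bounds that survive when the number of marginals is large or infinite.

A \emph{peacock} is a family $\mu=(\mu_t)_{t\in\T}$ in $\mathcal P_1(\R)$, indexed by any set $\T\subset\R$, which is non-decreasing for the convex order $\le_c$. The put function and the integrated quantile function of $\nu\in\mathcal P_1(\R)$ are
\[
P_\nu(x):=\int(x-y)^+\,\nu(dy),\qquad G_\nu(u):=\int_0^uF_\nu^{-1}(v)\,dv .
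\]
They are Legendre transforms of each other. For measures with the same barycentre, $\nu\le_c\nu'$ is equivalent to $P_\nu\le P_{\nu'}$, and to $G_\nu\ge G_{\nu'}$. We compare two families through
\begin{equation}\label{eq:d}
\dd(\mu,\mu'):=\sup_{t\in\T}\|P_{\mu_t}-P_{\mu'_t}\|_\infty=\sup_{t\in\T}\|G_{\mu_t}-G_{\mu'_t}\|_\infty\le\sup_{t\in\T}\W_1(\mu_t,\mu'_t),
\end{equation}
where $\W_1$ is the Wasserstein distance. Primes never denote derivatives.

A kernel $K$ on $\R$ is a \emph{monotone martingale kernel} if $K(x,\cdot)$ has barycentre $x$ and is stochastically non-decreasing in $x$. In that case
\begin{equation}\label{eq:lipkernel}
\W_1(K(x,\cdot),K(y,\cdot))=|x-y| .
\end{equation}
A \emph{monotone martingale} is an integrable Markov process $X$ whose transitions $K_{s,t}$, $s\le t$, are given by such kernels. If $X$ has marginals $\mu$, we write
\[
\kappa^u_{s,t}:=K_{s,t}(F_{\mu_s}^{-1}(u),\cdot),\qquad u\in(0,1),
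\]
for the law of $X_t$ given that $X_s$ equals its $u$-quantile. The adapted Wasserstein distance $\mathcal{AW}_1$ between the laws of $(X_{t_k})_{k\le n}$ and $(X'_{t_k})_{k\le n}$ is the infimum of $\sum_k\E|X_{t_k}-X'_{t_k}|$ over bicausal couplings. These are the couplings under which each process has the same one-step conditional laws given the joint past as given its own past.

\begin{theorem}[H\"older continuity]\label{thm:main}
There are a universal constant $C_0$ and a map $\M$, which assigns to every peacock the law of a monotone martingale with these marginals, with the following properties. Let $\mu,\mu'$ be peacocks indexed by the same set $\T$, with $\dd(\mu,\mu')\le\epsilon$. Let $\kappa,\kappa'$ be the conditional laws under $\M(\mu),\M(\mu')$, and let $s\le t$ be in $\T$.
\begin{enumerate}
\item[(a)] For every Lipschitz function $g\colon\R\to\R$,
\begin{equation}\label{eq:main.a}
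\int_0^1\Big|\int g\,d\kappa^u_{s,t}-\int g\,d\kappa'^u_{s,t}\Big|^2du\le6\,\epsilon\int_\R|\partial_xg|^2\,dx .
\end{equation}
\item[(b)] If all marginals are supported in one interval of length $R$, and $0<\epsilon\le R$, then
\begin{equation}\label{eq:main.b}
\int_0^1\W_1(\kappa^u_{s,t},\kappa'^u_{s,t})\,du\le\omega_R(\epsilon):=C_0\sqrt{R\epsilon}\,\log^3\Big(\frac{eR}\epsilon\Big).
\end{equation}
Moreover, the laws of the two martingales at any $n$ dates are then at $\mathcal{AW}_1$-distance at most $n^2\omega_R(\epsilon)$.
\end{enumerate}
\end{theorem}

The existence of a Markov martingale for every peacock is Kellerer's theorem \cite{Ke}. The closest earlier result is due to Lowther \cite{Lo}, who showed that for weakly continuous peacocks the martingale can be chosen continuously. His theorem gives no rate. To our knowledge, Theorem \ref{thm:main} is the first rate that holds without regularity or non-degeneracy assumptions.

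Example \ref{ex:sharp} shows that, for any choice of martingales, \eqref{eq:main.a} is sharp up to the constant and \eqref{eq:main.b} is sharp up to the logarithm. This remains so when $\dd$ is replaced by the larger distance $\sup_t\W_1$. We do not know whether the logarithm can be removed.

\subsection{Discussion on the stability of martingales and related problems}
For two marginals on the line, qualitative stability of martingale couplings was established in \cite{BP,Wi,BJMP}. Juillet \cite{Ju} proved a Lipschitz estimate for the left-curtain coupling in a metric tailored to shadows, and showed that it fails for $\W_1$. Jourdain and Margheriti \cite{JM} constructed martingale couplings $(X,Y)$ of $\nu\le_c\nu'$ with $\E|X-Y|\le2\W_1(\nu,\nu')$. Mattesini and Wiesel \cite{MW} obtained H\"older rates for the value of two-marginal martingale transport on $\R^d$, under density and non-degeneracy conditions. When estimates for single steps are composed, the errors add up, so this route does not give bounds that are uniform in $\T$.

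For smooth non-degenerate peacocks, Dupire's formula \cite{Du} gives a diffusion with generator $(\partial_tP/\partial_{xx}P)\,\partial_{xx}$. Hirsch and Roynette \cite{HR} derived Kellerer's theorem from it by smoothing and compactness; see also the survey \cite{BPS}. The distance $\dd$ controls neither the numerator nor the denominator of this coefficient. Theorem \ref{thm:main} says that it controls the law of the process nonetheless.

Part (a) is a relative energy estimate in the spirit of Dafermos \cite{Da}, with the Cram\'er distance as energy. For part (b) we use the log-exponential smoothing of a maximum, familiar from \cite{Ne}, and we differentiate the martingale with respect to its marginals. The derivative is expressed by a discrete version of the bilinear form in Lowther's generalized backward equation \cite{Lo2}. We bound it by two entropy productions, one forward and one backward in time.

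\subsection{The martingale $\M(\mu)$}\label{sec:M}
Call a peacock \emph{elementary} if it is indexed by a compact interval and $\mu_t=\sum_{i=0}^M\rho_i(t)\delta_{x_i}$, with fixed points $x_0<\dots<x_M$ and positive Lipschitz weights $\rho_i$. Write $k\sim i$ if $|k-i|=1$, and set
\[
h_{ik}:=|x_i-x_k|,\qquad(\Delta f)_i:=\sum_{k\sim i}\frac{f_k-f_i}{h_{ik}},\qquad j_i(t):=\partial_tP_{\mu_t}(x_i).
\]
The operator $\Delta$ is symmetric for the Euclidean product $\langle\cdot,\cdot\rangle$ and vanishes on constants. We have $j\ge0$, $j_0=j_M=0$ and $\partial_t\rho=\Delta j$. Identities involving $\partial_t$ are meant for almost every $t$.

For elementary $\mu$, we let $\M(\mu)$ be the law of the birth and death chain that starts from the first marginal and has generator
\begin{equation}\label{eq:generator}
f\mapsto\frac j\rho\,\Delta f .
\end{equation}
This is the discrete form of Dupire's formula. The rates are bounded and $\rho$ solves the forward equation, so the marginals are $\mu$. The chain is a martingale because \eqref{eq:generator} vanishes on affine functions. Two independent copies cannot cross without meeting, so the chain is monotone. In general, $\M(\mu)$ is obtained by filling the jumps of $\mu$ linearly and taking a limit of such chains, see Lemma \ref{lem:extension}.

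Lowther calls a c\`adl\`ag process an \emph{almost-continuous diffusion} if it is strong Markov, continuous in probability, and two independent copies almost surely do not change order without meeting. He proves in \cite{Lo} that every weakly continuous peacock on $[0,\infty)$ is the family of marginals of a martingale of this kind, unique in law. He also proves that pointwise convergence of the call prices of such peacocks implies convergence of the finite-dimensional distributions. We use these results only in the next statement.

\begin{corollary}
Let $X$ be a martingale on $[0,T]$ with marginals $\mu$ which is an almost-continuous diffusion, for instance a continuous strong Markov martingale. Then $X$ has law $\M(\mu)$. Thus Theorem \ref{thm:main} applies to any two such martingales.
\end{corollary}

\begin{proof}
Extend all processes as constants after $T$. The chains \eqref{eq:generator} are almost-continuous diffusions. Those which approximate $\M(\mu)$ in Step 1 of the proof of Lemma \ref{lem:extension} therefore converge to $X$ as well.
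\end{proof}

The next example iterates the half-step kernel used in \cite[Section 1.3]{JMP}.

\begin{example}\label{ex:sharp}
Let $n\ge1$ and $h=\frac1{2n}$. Let $\mu_0$ be uniform on $\{(2i-1)h:1\le i\le n\}$, and let $(Z_k)$ be the symmetric random walk with steps $\pm h$ started at $0$. For $0\le k\le n$ let $\mu_k$ be the convolution of $\mu_0$ with the law of $Z_k$, and let $\mu'_k:=\mu_0$. All these measures are supported in $[-\frac12,\frac32]$.

The uniform law on $[0,1]$ is at $\W_1$-distance $h/2$ from $\mu_0$. Its distribution function is $z^+-(z-1)^+$, and $\int(\E(z-Z_k)^+-z^+)\,dz=\frac12\E Z_k^2$. Adding $Z_k$ therefore moves it by at most $kh^2$ in $\W_1$. Hence
\[
\dd(\mu,\mu')\le\max_k\W_1(\mu_k,\mu'_k)\le h+nh^2\le\tfrac1n=:\epsilon .
\]
Any martingale with marginals $\mu'$ is constant. For any martingale $X$ with marginals $\mu$, the supports force $|X_{k+1}-X_k|\ge h$, while the second moments give $\E|X_{k+1}-X_k|^2=h^2$. So $X$ is the symmetric random walk. Since $\E Z_n^4\le3(\E Z_n^2)^2$, H\"older's inequality gives
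\[
\E|X_n-X_0|\ge h\sqrt{n/3}\ge\tfrac14\sqrt\epsilon .
\]
Thus the laws at the dates $0$ and $n$ are at $\W_1$-distance at least $\frac14\sqrt\epsilon$, for the $\ell^1$-norm on $\R^2$. The left-hand side of \eqref{eq:main.b} obeys the same lower bound. By the inequality of \cite{JM} recalled above, the square root is caused by the intermediate marginals.

Now let $g$ be $\cos(2\sqrt n\,x)$ or $\sin(2\sqrt n\,x)$ on $[-\frac12,\frac32]$, extended by constants. On the support of $\mu_0$ we have $K_{0,n}g=\cos^n(n^{-1/2})\,g$, and $\cos^n(n^{-1/2})\le e^{-1/2}$. The two left-hand sides of \eqref{eq:main.a} add up to at least $(1-e^{-1/2})^2$, and the two integrals on the right add up to $8n$. So $6\epsilon$ cannot be replaced by $\epsilon/60$.\hfill$\Diamond$
\end{example}

\subsection{On the convex-order lattice and further consequences}
It is shown in \cite{JMP} that the maximum in the convex order is not Lipschitz for Wasserstein distances. It is, however, $1$-Lipschitz for $\dd$, and this is all that Theorem \ref{thm:main} requires. Indeed, let $\nu=(\nu_t)_{t\in\T}$ be measures on a bounded interval with a common barycentre, not necessarily ordered. Then $\sup_{s\le t}P_{\nu_s}$ is the put function of their running maximum $\bar\nu_t$. The family $\bar\nu$ is a peacock, and $\dd(\bar\nu,\mu)\le\dd(\nu,\mu)$ for every peacock $\mu$. If $\nu$ is an $\epsilon$-accurate observation of $\mu$, Theorem \ref{thm:main} thus applies to $\M(\bar\nu)$ and $\M(\mu)$ with the same $\epsilon$, however many dates are observed.

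The theorem also gives rates for unbounded marginals and for whole trajectories. We do not claim that these exponents are optimal.

\begin{corollary}\label{cor:more}
Let $\mu,\mu'$ be peacocks indexed by $\T$, with $\dd(\mu,\mu')\le\epsilon$.
\begin{enumerate}
\item[(i)] If $p>2$, $0<\epsilon\le1$, and all marginals have $p$-th absolute moment at most $1$, then the left-hand side of \eqref{eq:main.b} is at most $C_p\,\epsilon^{\frac{p-2}{2p-2}}\log^3(e/\epsilon)$.
\item[(ii)] Under the assumptions of Theorem \ref{thm:main}(b), there is a coupling of $\M(\mu)$ and $\M(\mu')$ with $\sup_{t\in\T}\E|X_t-X'_t|\le6R^{2/3}\omega_R(\epsilon)^{1/3}$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}

The letter $C$ denotes universal constants. For a monotone martingale and fixed $s\le t$ we set
\[
A(u,z):=\kappa^u_{s,t}((z,\infty)).
\]
This function is non-decreasing in $u$ and non-increasing in $z$. The left-hand side of \eqref{eq:main.b} equals $\iint|A-A'|\,du\,dz$. We first deduce the theorem from four statements, which are proved afterwards.

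\begin{proposition}\label{prop:energy}
Inequality \eqref{eq:main.a} holds for elementary peacocks, whether or not their supports coincide.
\end{proposition}

\begin{lemma}\label{lem:monotone}
Consider two monotone martingales with marginals $\mu,\mu'$.
\begin{enumerate}
\item[(i)] Divide $Q=(0,1)\times(a,a+1)$ into $N^2$ equal squares $I\times J$. Then
\begin{equation}\label{eq:blocks}
\iint_Q|A-A'|\le\frac4N+\sum_{I,J}\Big|\iint_{I\times J}(A-A')\Big| .
\end{equation}
If \eqref{eq:main.a} holds, then
\begin{equation}\label{eq:third}
\iint_Q|A-A'|\le8\,\epsilon^{1/3}.
\end{equation}
\item[(ii)] Let $t_1<\dots<t_n$. Suppose that $\omega$ bounds all $\W_1(\mu_{t_k},\mu'_{t_k})$, and the left-hand side of \eqref{eq:main.b} for all consecutive dates. Then some bicausal coupling satisfies $\E|X_{t_k}-X'_{t_k}|\le(2k-1)\omega$ for all $k\le n$.
\end{enumerate}
\end{lemma}

By a \emph{continuous peacock} we mean a $\W_1$-continuous peacock on a compact interval.

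\begin{lemma}\label{lem:extension}
The map $\M$ extends to all peacocks, with values in the laws of monotone martingales with the prescribed marginals, so that \eqref{eq:main.a} holds. Moreover:
\begin{enumerate}
\item[(i)] $\M$ commutes with increasing affine maps of $\R$. On continuous peacocks it commutes with continuous non-decreasing time changes.
\item[(ii)] Given $\mu,\mu'$ and $s\le t$, there are continuous peacocks $\nu,\nu'$ on a common interval, with $\dd(\nu,\nu')\le\dd(\mu,\mu')$, whose conditional laws between the first and the last date are $\kappa_{s,t},\kappa'_{s,t}$. They are supported in any closed interval that supports $\mu$ and $\mu'$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:W1}
There is a universal $\epsilon_*\in(0,\frac12]$ with the following property. Let $0<\epsilon\le\epsilon_*$ and $\eta:=\epsilon^2$. Let $\mu,\mu'$ be peacocks on $[0,S]$, supported in $[0,1]$, with the same barycentre and with $\dd(\mu,\mu')\le\epsilon$. Assume that
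\begin{equation}\label{eq:speed}
\eta^2u(1-u)(t-s)\le G_{\mu_s}(u)-G_{\mu_t}(u)\le2(t-s),\qquad s\le t,\ u\in[0,1],
\end{equation}
and likewise for $\mu'$. Then, for the dates $0$ and $S$, we have $\iint|A-A'|\le C\sqrt\epsilon\log^3(e/\epsilon)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is contained in Lemma \ref{lem:extension}. The last assertion of (b) follows from Lemma \ref{lem:monotone}(ii) and \eqref{eq:main.b}, whose case $s=t$ bounds $\W_1(\mu_t,\mu'_t)$. It remains to prove \eqref{eq:main.b}.

By \eqref{eq:d} the barycentres differ by at most $\epsilon$. Translating $\mu'$ to make them equal changes $\iint|A-A'|$ and $\dd(\mu,\mu')$ by at most $\epsilon$. After rescaling, it is therefore enough to prove
\[
\iint|A-A'|\le C\sqrt\epsilon\log^3(e/\epsilon)
\]
when $\epsilon\le1$, the barycentres agree and the supports lie in $[\frac14,\frac34]$. The left-hand side is at most $1$, so we may assume $\epsilon\le\epsilon_*$. By Lemma \ref{lem:extension}(ii) we may assume that the peacocks are continuous and that $s,t$ are the first and the last date.

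Let $\eta=\epsilon^2$. Take a grid $(y_i)$ of $[\frac14,\frac34]$ that contains the endpoints, has mesh at most $\eta$, and has at most $1/\eta$ points. We modify both peacocks in three steps.

First, replace the put functions on $[\frac14,\frac34]$ by their linear interpolations on this grid. Second, take the increment of $\sum_i(P_{\mu_t}+P_{\mu'_t})(y_i)$ as the new time. Both peacocks are constant wherever this sum is, so by Lemma \ref{lem:extension}(i) this step does not affect $A$ and $A'$. The new time runs over $[0,S]$ with $S\le1/\eta$. The put functions are $1$-Lipschitz in time, hence so are the functions $G_{\mu_t}$ and $G_{\mu'_t}$. Third, subtract $\eta^2t\,u(1-u)$ from these two functions. This preserves convexity and moves the quantiles by at most $\eta$.

The new peacocks satisfy the assumptions of Proposition \ref{prop:W1}. Up to the time change, they are at $\dd$-distance at most $2\eta$ from the old ones. By \eqref{eq:third}, $A$ and $A'$ have moved by at most $8(2\eta)^{1/3}\le C\sqrt\epsilon$ in $L^1$.
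\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:more}]
(i) Let $\epsilon_k=2^{-k}\epsilon$ and $L_k=\epsilon_k^{-1/(p-1)}$, and let $m$ be the barycentre of $\mu$. Define a peacock $\mu^k$ by $P_{\mu^k_t}(x)=\max(P_{\mu_t}(x)-\epsilon_k,(x-m)^+)$, and define $\mu'^k$ in the same way. By the moment bound they are supported in $[-L_k,L_k]$. Moreover $\dd(\mu^0,\mu'^0)\le\epsilon_0$, and $\dd(\mu^{k-1},\mu^k)$ and $\dd(\mu^k,\mu)$ are at most $\epsilon_k$. By \eqref{eq:third}, $A^k\to A$ and $A'^k\to A'$ locally in $L^1$. Hence \eqref{eq:main.b} gives $\iint|A-A'|\le2\sum_{k\ge0}\omega_{2L_k}(\epsilon_k)$, which is of the stated order.

(ii) We may assume $\omega:=\omega_R(\epsilon)\le R$. Let $n=\lceil(R/\omega)^{2/3}\rceil$ and $v(t)=\Var(\mu_t)+\Var(\mu'_t)$. Cut $[0,R^2)$ into $n$ equal intervals and choose one date in each non-empty preimage under $v$. Couple the processes at these dates by Lemma \ref{lem:monotone}(ii), and complete them conditionally independently. For every $t$ there is a chosen date $t_k$ with
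\[
\E|X_t-X_{t_k}|^2+\E|X'_t-X'_{t_k}|^2=|v(t)-v(t_k)|\le R^2/n .
\]
Thus $\E|X_t-X'_t|\le2Rn^{-1/2}+2n\omega\le6R^{2/3}\omega^{1/3}$.
\end{proof}

We record two identities for the chain \eqref{eq:generator}. Let the signed measure $q$ solve the forward equation, and set $\theta:=q/\rho$, so that $\partial_tq=\Delta(\theta j)$. Since $\partial_t\rho=\Delta j$,
\begin{equation}\label{eq:theta}
\partial_tq_i-\theta_i\,\partial_t\rho_i=\sum_{k\sim i}\frac{j_k}{h_{ik}}(\theta_k-\theta_i).
\end{equation}
Let $\beta$ be a $C^1$ function with derivative $\partial\beta$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_t(\beta(\theta)\rho)=\partial\beta(\theta)\,(\partial_tq-\theta\,\partial_t\rho)+\beta(\theta)\,\partial_t\rho .
\end{equation}
Together with \eqref{eq:theta} this yields
\begin{equation}\label{eq:renorm}
\big[\Delta(\beta(\theta)j)-\partial_t(\beta(\theta)\rho)\big]_i=\sum_{k\sim i}\frac{j_k}{h_{ik}}\Big(\beta(\theta_k)-\beta(\theta_i)-\partial\beta(\theta_i)(\theta_k-\theta_i)\Big).
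\end{equation}
The right-hand side is non-negative when $\beta$ is convex.

\begin{proof}[Proof of Proposition \ref{prop:energy}]
Fix $\phi\in L^2(0,1)$. Let $q(s)$ be the image of $\phi(u)\,du$ under $F_{\mu_s}^{-1}$, and let $q(r):=q(s)K_{s,r}$ for $r\ge s$. Define $q'$ from $\mu'$ and the same $\phi$. These signed measures have the same total mass. With $F$ denoting distribution functions, set
\[
\mathcal N(r):=\int_\R|F_{q(r)}(z)-F_{q'(r)}(z)|^2\,dz .
\]
An integration by parts gives
\[
\int_0^1\phi(u)\Big(\int g\,d\kappa^u_{s,t}-\int g\,d\kappa'^u_{s,t}\Big)du=\int g\,d(q(t)-q'(t))\le\|\partial_xg\|_2\,\mathcal N(t)^{1/2}.
\]
By duality, it suffices to show that $\mathcal N(t)\le6\epsilon\|\phi\|_2^2$. Let $E(r,\cdot):=P_{\mu_r}-P_{\mu'_r}$, so that $|E|\le\epsilon$.

\emph{Step 1: the initial value.} Let $U_z$ be the interval between $F_{\mu_s}(z)$ and $F_{\mu'_s}(z)$. By the Cauchy--Schwarz inequality,
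\[
\mathcal N(s)=\int_\R\Big(\int_{U_z}\phi\Big)^2dz\le\int_0^1\phi(u)^2\int_{\{z:\,u\in U_z\}}|F_{\mu_s}(z)-F_{\mu'_s}(z)|\,dz\,du .
\]
Up to null sets, the inner integral is over the interval between $F_{\mu_s}^{-1}(u)$ and $F_{\mu'_s}^{-1}(u)$. There $F_{\mu_s}-F_{\mu'_s}=\partial_xE(s,\cdot)$ has constant sign, so the inner integral is at most $2\epsilon$. Hence $\mathcal N(s)\le2\epsilon\|\phi\|_2^2$.

\emph{Step 2: a common grid.} Let $D(r,x):=\int(x-y)^+q(r)(dy)$. On the support of $\mu$ we have $\partial_tD=\theta j$, because both sides vanish at $x_0$ and have the same image $\partial_tq$ under $\Delta$.

From now on the grid is the union of the two supports, $\Delta$ refers to this grid, and $j=\partial_tP_{\mu_t}$ at all its points. At an added point, $\rho$ and $q$ vanish identically. The pair $(\partial_tD,j)$ is there a strict convex combination of its values at the two nearest points of the support of $\mu$, or is zero outside the convex hull of this support. So $j=0$ implies $\partial_tD=0$. At added points we set $\theta:=\partial_tD/j$, with $0/0:=0$. Then on the whole grid
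\[
q=\theta\rho,\qquad\partial_tD=\theta j,\qquad\partial_tq=\Delta(\theta j),\qquad\partial_t\rho=\Delta j .
\]
At added points \eqref{eq:chain} reads $0=0$, so \eqref{eq:renorm} remains valid. We treat $\mu'$ in the same way.

\emph{Step 3: the energy inequality.} Since total masses agree, $\Delta(D-D')=q-q'$ and $\Delta E=\rho-\rho'$. Also $\partial_tE=j-j'$ and $\mathcal N=-\langle D-D',\Delta(D-D')\rangle$. Therefore
\[
\partial_t\mathcal N=-2\langle\theta j-\theta'j',\,\theta\rho-\theta'\rho'\rangle .
\]
At each point of the grid,
\begin{align*}
2(\theta j-\theta'j')(\theta\rho-\theta'\rho')={}&(\theta-\theta')^2(j\rho'+j'\rho)\\
&+\theta^2(j\,\Delta E+\rho\,\partial_tE)-\theta'^2(j'\Delta E+\rho'\partial_tE).
\end{align*}
The first term on the right is non-negative and can be dropped. For the second, let
\[
H:=\sum_i\theta_i^2\rho_i,\qquad\delta:=\Delta(\theta^2j)-\partial_t(\theta^2\rho).
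\]
By \eqref{eq:renorm} we have $\delta\ge0$. Moreover $\sum_i\delta_i=-\partial_tH$. The symmetry of $\Delta$ gives
\[
\langle\theta^2,\,j\,\Delta E+\rho\,\partial_tE\rangle=\partial_t\langle\theta^2\rho,E\rangle+\langle\delta,E\rangle .
\]
The integral of this expression over $[s,t]$ is bounded in absolute value by
\[
\epsilon\,(H(s)+H(t))+\epsilon\,(H(s)-H(t))=2\epsilon H(s)\le2\epsilon\|\phi\|_2^2,
\]
where the last step is Jensen's inequality. The primed term obeys the same bound. Hence $\mathcal N(t)\le\mathcal N(s)+4\epsilon\|\phi\|_2^2\le6\epsilon\|\phi\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monotone}]
(i) The squares form $2N-1$ diagonals along which $u$ increases and $z$ decreases. By monotonicity, the oscillations of $A$ on the open squares of one diagonal add up to at most $1$. Replacing $A$ by its averages on the squares thus costs at most $2/N$ in $L^1(Q)$. This gives \eqref{eq:blocks}.

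Let $g^J(x)$ be the length of $J\cap(-\infty,x)$, so that $\int g^Jd\kappa^u_{s,t}=\int_JA(u,z)\,dz$. By \eqref{eq:main.a} applied to $g^J$, the sum over $I$ in \eqref{eq:blocks} is at most $\sqrt{6\epsilon/N}$ for each $J$. The right-hand side of \eqref{eq:blocks} is then at most $4/N+\sqrt{6\epsilon N}$. For $0<\epsilon\le1$ take $N=\lceil\epsilon^{-1/3}\rceil$. The other cases of \eqref{eq:third} are immediate.

(ii) We use the Knothe--Rosenblatt coupling, cf.\ \cite{BBLZ}: the initial laws, and then the successive transitions, are coupled comonotonically. It is bicausal. Let $K,K'$ be the transitions from $t_k$ to $t_{k+1}$. Applying \eqref{eq:lipkernel} twice,
\begin{align*}
\E|X_{t_{k+1}}-X'_{t_{k+1}}|&\le\E|X_{t_k}-X'_{t_k}|+\int\W_1(K(x,\cdot),K'(x,\cdot))\,\mu'_{t_k}(dx)\\
&\le\E|X_{t_k}-X'_{t_k}|+\W_1(\mu_{t_k},\mu'_{t_k})+\omega .
\end{align*}
The claim follows by induction.
\end{proof}

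\begin{proof}[Proof of Lemma \ref{lem:extension}]
\emph{Step 1: continuous peacocks.} A continuous peacock $\mu$ with barycentre $m$ is a $\dd$-limit of elementary peacocks $\mu^n$. To see this, first interpolate linearly in time on a fine partition. Next replace $P$ by $\max(P-\eta,(x-m)^+)$ with $\eta$ small, which makes the supports uniformly bounded. Then interpolate $P$ linearly on a fine spatial grid covering the supports. Finally mix with the uniform law on this grid, with a small weight. Each operation preserves the peacock property and has an arbitrarily small effect in $\dd$.

Fix $s\le t$. By Proposition \ref{prop:energy} and \eqref{eq:third}, the functions $A^n$ form a Cauchy sequence in $L^1((0,1)\times(-L,L))$ for every $L$. The tails
\[
\iint_{z<-L}(1-A^n)=P_{\mu^n_t}(-L),\qquad\iint_{z>L}A^n=\int(y-L)^+\mu^n_t(dy)
\]
converge to the corresponding quantities for $\mu_t$, which are small for large $L$. Hence $u\mapsto\kappa^{n,u}_{s,t}$ converges in $L^1((0,1);\mathcal P_1(\R))$. The limit $\kappa_{s,t}$ does not depend on the approximating sequence, and $\int_0^1\kappa^u_{s,t}\,du=\mu_t$. The case $s=t$ shows that $\mu^n_t\to\mu_t$ in $\W_1$.

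Outside a null set, $\kappa^u_{s,t}$ is stochastically non-decreasing in $u$ and has barycentre $F_{\mu_s}^{-1}(u)$. So $\W_1(\kappa^u_{s,t},\kappa^v_{s,t})=|F_{\mu_s}^{-1}(u)-F_{\mu_s}^{-1}(v)|$. It follows that $\kappa^u_{s,t}=K_{s,t}(F_{\mu_s}^{-1}(u),\cdot)$ for a monotone martingale kernel on the support of $\mu_s$. Such a kernel extends to $\R$ by linear interpolation across the gaps of the support and by translation beyond its endpoints.

By Lemma \ref{lem:monotone}(ii), the law of $\M(\mu^n)$ at dates $t_1<\dots<t_k$ converges to that of the Markov chain with initial law $\mu_{t_1}$ and transitions $K_{t_i,t_{i+1}}$. These limits are consistent, and they define the law $\M(\mu)$ of a monotone martingale. Inequality \eqref{eq:main.a} passes to the limit by Fatou's lemma.

For elementary peacocks and piecewise affine time changes, (i) is read off from \eqref{eq:generator}. A general time change is a uniform limit of piecewise affine ones that agree with it at finitely many given dates. So (i) passes to continuous peacocks. In particular $\M$ commutes with restriction to subintervals.

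\emph{Step 2: general peacocks.} Let $\ell(\nu):=\int\sqrt{1+x^2}\,\nu(dx)$. This functional is affine, $\W_1$-continuous and strictly increasing for $\le_c$. Let $s\le t$ be in $\T$. The closure of $\{\mu_r:r\in\T\cap[s,t]\}$ in $\mathcal P_1(\R)$ is totally ordered. It is compact because it is dominated by $\mu_t$. So $\ell$ maps it homeomorphically onto a compact subset of $\R$. Extending the inverse map linearly across the gaps gives a continuous peacock $\hat\mu$ on $[\ell(\mu_s),\ell(\mu_t)]$.

If $\hat X$ has law $\M(\hat\mu)$, we define $\M(\mu)$ on $\T\cap[s,t]$ as the law of $(\hat X_{\ell(\mu_r)})_r$. By Step 1, these laws are consistent as $s,t$ vary, and they agree with the previous definition for continuous peacocks. Another strictly convex function of linear growth in place of $\sqrt{1+x^2}$ only reparametrizes $\hat\mu$. Hence $\M$ commutes with increasing affine maps.

For (ii), apply the same construction to the pairs $(\mu_r,\mu'_r)$, with parameter $\ell(\mu_r)+\ell(\mu'_r)$. This gives continuous peacocks $\nu,\nu'$. Closure and linear interpolation do not increase $\dd$, and do not enlarge a closed interval containing the supports. Across a gap of the closed set of pairs, the first component is constant or crosses exactly one gap of the closure of $\{\mu_r\}$. Therefore $\nu_r=\hat\mu_{\ell(\nu_r)}$, that is, $\nu$ is a time change of $\hat\mu$. The same holds for $\nu'$. Now (i) gives (ii), and (ii) gives \eqref{eq:main.a} in general.
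\end{proof}

Two more lemmas are needed for Proposition \ref{prop:W1}. The first bounds the derivative of $\M$ along a curve of elementary peacocks. The second provides a suitable curve.

\begin{lemma}\label{lem:response}
Let $(\nu^\alpha)$, with $\alpha$ in a compact interval, be elementary peacocks on $[0,S]$. Assume that they have a common barycentre and a common support $\{x_0,\dots,x_M\}$ containing $0,\frac1N,\dots,1$. Assume that $P_{\nu^\alpha_0}(x_i)$ and $j_i(t)$ are $C^1$ in $\alpha$, with $j$ and $\partial_\alpha j$ bounded. Set $E_i(t):=\partial_\alpha P_{\nu^\alpha_t}(x_i)$, and suppose that for all $i$ and all $k\sim i$
\begin{equation}\label{eq:hyp}
|E_i|\le b,\qquad|E_ij_k-E_kj_i|\le B\,j_i\sqrt{h_{ik}\rho_i},
\end{equation}
where $b,B$ may depend on $\alpha$. Divide $(0,1)^2$ into $N^2$ equal squares $I\times J$, and let $a_{IJ}:=\iint_{I\times J}A$ for the dates $0$ and $S$. Then $a_{IJ}$ is Lipschitz in $\alpha$, and for almost every $\alpha$
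\[
\sum_{I,J}|\partial_\alpha a_{IJ}|\le8Nb+6B\log(1+N).
\]
\end{lemma}

\begin{lemma}\label{lem:smoothing}
In the setting of Proposition \ref{prop:W1}, with $\epsilon_*$ small enough, let $N:=\lceil\epsilon^{-1/2}\rceil$ and $\Lambda:=\log(2/\eta)$. There are elementary peacocks $\nu^{\tau,\lambda}$, for $\tau\in[\eta,\epsilon]$ and $\lambda\in[0,1]$, with
\[
\dd(\nu^{\eta,0},\mu)\le2\eta\Lambda,\qquad\dd(\nu^{\eta,1},\mu')\le2\eta\Lambda .
\]
They satisfy the assumptions of Lemma \ref{lem:response} in each parameter, with $B=Cb\Lambda/\sqrt\tau$. Here $b=\epsilon$ for the parameter $\lambda$, and $b=2\Lambda$ for the parameter $\tau$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:W1}]
The function $A-A'$ vanishes almost everywhere outside $Q=(0,1)^2$. By \eqref{eq:third}, replacing $\mu,\mu'$ by $\nu^{\eta,0},\nu^{\eta,1}$ changes $\iint_Q|A-A'|$ by at most $16(2\eta\Lambda)^{1/3}\le C\sqrt\epsilon$. We join these two peacocks along the segments
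\[
(\tau,\lambda)\colon\quad(\eta,0)\to(\epsilon,0)\to(\epsilon,1)\to(\eta,1).
\]
Since $N\le2/\sqrt\tau$ and $\log(1+N)\le\Lambda$, the bound of Lemma \ref{lem:response} is at most $Cb\Lambda^2/\sqrt\tau$. By \eqref{eq:blocks},
\[
\iint|A-A'|\le C\sqrt\epsilon+\frac4N+C\Lambda^3\int_\eta^\epsilon\frac{d\tau}{\sqrt\tau}+C\Lambda^2\sqrt\epsilon\le C\Lambda^3\sqrt\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:response}]
Let $q^I$ solve the forward equation, starting from the image of Lebesgue measure on $I$ under the quantile function of $\nu^\alpha_0$. The ratios $\theta^I:=q^I/\rho$ are non-negative, and $\sum_I\theta^I=1$.

With $g^J$ as in the proof of Lemma \ref{lem:monotone}, set $f^J(t):=K_{t,S}\,g^J$ and $r^J:=\Delta f^J/\rho$. Then
\[
\partial_tf^J=-j\,r^J,\qquad a_{IJ}=\langle q^I(0),f^J(0)\rangle .
\]
Let $\xi^J_i$ be the slope of $f^J$ on $[x_i,x_{i+1}]$. The functions $g^J$ and $x-\sum_Jg^J(x)$ are non-decreasing, and $K_{t,S}$ is a monotone martingale kernel. Hence $\xi^J\ge0$ and $\sum_J\xi^J\le1$. In reversed time, $\Delta f^J$ solves the forward equation of a Markov chain, so
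\begin{equation}\label{eq:TV}
\sum_i|\Delta f^J_i(t)|\le\sum_i|\Delta g^J_i|=2 .
\end{equation}
We write $\|\theta_k-\theta_i\|:=\sum_I|\theta^I_k-\theta^I_i|$ and $\|r_i\|:=\sum_J|r^J_i|$.

\emph{Step 1: the derivative.} The weights are bounded below by compactness. So $f^J(0)$ is $C^1$ in $\alpha$, while $q^I(0)$ is Lipschitz in $\alpha$. We have $\partial_\alpha j=\partial_tE$ and $\partial_\alpha\rho=\Delta E$. Omitting the superscripts, Duhamel's formula gives
\[
\partial_\alpha a_{IJ}=\langle\partial_\alpha q(0),f(0)\rangle+\int_0^S\big\langle q,\,\partial_\alpha(j/\rho)\,\Delta f\big\rangle\,dt .
\]
The integrand equals
\begin{multline*}
\langle\theta\,\Delta f,\partial_tE\rangle+\langle\theta\,\partial_tf,\Delta E\rangle\\
=\partial_t\langle\theta\,\Delta f,E\rangle+\big\langle E,\ \Delta(\theta\,\partial_tf)-\theta\,\Delta\partial_tf-\partial_t\theta\,\Delta f\big\rangle .
\end{multline*}
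By $\partial_tf=-jr$ and \eqref{eq:theta}, whose left-hand side is $\rho_i\,\partial_t\theta_i$,
\begin{align*}
\big[\Delta(\theta\,\partial_tf)-\theta\,\Delta\partial_tf\big]_i&=-\sum_{k\sim i}\frac{j_k}{h_{ik}}(\theta_k-\theta_i)\,r_k,\\
\big[\partial_t\theta\,\Delta f\big]_i&=\sum_{k\sim i}\frac{j_k}{h_{ik}}(\theta_k-\theta_i)\,r_i .
\end{align*}
We multiply by $E_i$, sum over $i$, and exchange the names of $i$ and $k$ in the first double sum. This gives
\begin{equation}\label{eq:derivative}
\begin{split}
\partial_\alpha a_{IJ}={}&\langle\partial_\alpha q^I(0),f^J(0)\rangle+\Big[\langle\theta^I\Delta f^J,E\rangle\Big]_0^S\\
&-\int_0^S\sum_i\sum_{k\sim i}\frac{E_ij_k-E_kj_i}{h_{ik}}\,(\theta^I_k-\theta^I_i)\,r^J_i\,dt .
\end{split}
\end{equation}

\emph{Step 2: the first two terms.} By \eqref{eq:TV}, the absolute values of the second term sum over $I,J$ to at most $4Nb$.

For the first term we work at time $0$. Let $F_i:=\sum_{k\le i}\rho_k$, so that $\partial_\alpha F_i=(E_{i+1}-E_i)/h_{i,i+1}$ for $i<M$. The sum $\sum_{k\le i}q^I_k$ is the length of $I\cap(0,F_i)$. Hence, for almost every $\alpha$,
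\[
\langle\partial_\alpha q^I,f^J\rangle=-\sum_{i<M:\ F_i\in I}\xi^J_i\,(E_{i+1}-E_i).
\]
The indices in this sum form an interval $\{i_0,\dots,i_1\}$, possibly empty, and these intervals are disjoint for different $I$. Summation by parts bounds the absolute value by
\[
b\Big(\xi^J_{i_0}+\xi^J_{i_1}+\sum_{i_0<i\le i_1}|\Delta f^J_i|\Big).
\]
The sum over $I,J$ is again at most $4Nb$.

\emph{Step 3: two entropy productions.} Let $\beta(y):=(y+\frac1N)\log(1+Ny)-y$. Then $0\le\beta(y)\le y\log(1+N)$ on $[0,1]$, and $\partial^2\beta(y)=1/(y+\frac1N)$. If $y,z\in\R_+^N$ have coordinate sums at most $1$, the Cauchy--Schwarz inequality gives the Pinsker-type bound
\begin{equation}\label{eq:pinsker}
\sum_l\frac{(y_l-z_l)^2}{y_l+z_l+1/N}\ge\frac13\Big(\sum_l|y_l-z_l|\Big)^2 .
\end{equation}
The quantity $\sum_{I,i}\beta(\theta^I_i)\rho_i$ stays in $[0,\log(1+N)]$. We sum \eqref{eq:renorm} over $I$ and $i$, integrate in time, and use Taylor's formula and \eqref{eq:pinsker}. This yields
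\begin{equation}\label{eq:forward}
\int_0^S\sum_i\sum_{k\sim i}\frac{j_i}{h_{ik}}\,\|\theta_k-\theta_i\|^2\,dt\le6\log(1+N).
\end{equation}
Next, $\partial_tf^J$ vanishes at $x_0$ and $x_M$. Summation by parts and \eqref{eq:pinsker} give
\begin{align*}
\partial_t\sum_J\sum_{i<M}h_{i,i+1}\,\beta(\xi^J_i)&=\sum_J\sum_{0<i<M}\frac{j_i}{\rho_i}\,(\xi^J_i-\xi^J_{i-1})\big(\partial\beta(\xi^J_i)-\partial\beta(\xi^J_{i-1})\big)\\
&\ge\frac13\sum_ij_i\rho_i\|r_i\|^2 .
\end{align*}
The differentiated sum is non-negative at time $0$ and equals $\beta(1)$ at time $S$. Hence
\begin{equation}\label{eq:backward}
\int_0^S\sum_ij_i\rho_i\|r_i\|^2\,dt\le3\log(1+N).
\end{equation}
By \eqref{eq:hyp}, the absolute values of the last term in \eqref{eq:derivative} sum over $I,J$ to at most
\[
B\int_0^S\sum_i\sum_{k\sim i}\sqrt{\frac{j_i}{h_{ik}}}\,\|\theta_k-\theta_i\|\cdot\sqrt{j_i\rho_i}\,\|r_i\|\,dt .
\]
Each $i$ has at most two neighbours. By the Cauchy--Schwarz inequality, \eqref{eq:forward} and \eqref{eq:backward}, this is at most $6B\log(1+N)$.
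\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smoothing}]
Let $m$ be the common barycentre. Set
\[
G(t,u):=(1-\lambda)G_{\mu_t}(u)+\lambda G_{\mu'_t}(u),\qquad P(t,x):=\max_{u\in[0,1]}(xu-G(t,u)).
\]
Then $P(t,\cdot)$ is the put function of a measure on $[0,1]$ with barycentre $m$. By \eqref{eq:speed}, $w:=-\partial_tG$ satisfies $\eta^2u(1-u)\le w\le2$. For $x\in[0,1]$ define
\[
\Pi(t,x):=\tau\log\Big(\frac2\eta\int_0^1e^{(xu-G(t,u))/\tau}du\Big).
\]
Let $\gamma$ be the probability density on $[0,1]$ proportional to the integrand. It is log-concave. We write $\gamma[\cdot]$ and $\Cov$ for expectations and covariances under $\gamma$, and $\sigma^2$ for its variance. For bounded $\psi$ we have $\partial_x\gamma[\psi]=\Cov(\psi,u)/\tau$. In particular
\[
\partial_x\Pi=\gamma[u],\qquad\partial_{xx}\Pi=\sigma^2/\tau,\qquad j:=\partial_t\Pi=\gamma[w].
\]

\emph{Step 1: size estimates.} The function $u\mapsto xu-G(t,u)$ is $1$-Lipschitz with maximum $P(t,x)$. Also $\int_0^1e^{-|u-v|/\tau}du\ge\tau(1-e^{-1/\tau})>\tau/2$ for every $v\in[0,1]$. Therefore
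\begin{equation}\label{eq:size}
P<\Pi\le P+\tau\Lambda,\qquad\gamma\le2/\tau .
\end{equation}
The bound on $\gamma$ implies
\begin{equation}\label{eq:slopes}
\frac\tau4\le\partial_x\Pi\le1-\frac\tau4,\qquad j\ge\frac{\eta^2}2\,\gamma[\min(u,1-u)]\ge\frac{\eta^3}{16}.
\end{equation}
A real random variable with a log-concave density deviates from its mean by more than $y$ standard deviations with probability at most $e^{1-y}$, see \cite[Section 5]{LV}. Since $0\le w\le2$, this gives
\begin{equation}\label{eq:jx}
|\partial_xj|\le\frac\sigma\tau\int_0^\infty\min(j,2e^{1-y})\,dy=\frac\sigma\tau\,j\Big(2+\log\frac2j\Big)\le C\Lambda\,\frac\sigma\tau\,j .
\end{equation}
Moreover $|\partial_x\sigma^2|=|\gamma[(u-\gamma[u])^3]|/\tau\le\sigma^2/\tau$. Choose $h\le\eta^2$ such that $1/h$ is a multiple of $N$. If $\epsilon_*$ is small enough, $j$ and $\sigma$ change by a factor at most $2$ when $x$ moves by at most $h$.

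\emph{Step 2: the elementary peacocks.} Take the grid
\[
x_0=-4\Lambda,\qquad x_1=0,\ x_2=h,\ \dots,\ x_{M-1}=1,\qquad x_M=1+4\Lambda .
\]
Interpolate linearly the values $0$ at $x_0$, $\Pi(t,x_i)$ at $x_i$ for $0<i<M$, and $x_M-m$ at $x_M$. Recall that $P(t,0)=0$ and $P(t,1)=1-m$. By \eqref{eq:size}, the first slope lies in $(0,\frac\tau4]$ and the last in $[1-\frac\tau4,1)$. By \eqref{eq:slopes} and the strict convexity of $\Pi$, the slopes increase strictly.

We thus obtain the put function of a probability measure $\nu_t^{\tau,\lambda}$ with barycentre $m$ and positive weights on the grid. It is Lipschitz and non-decreasing in $t$, so $\nu^{\tau,\lambda}$ is an elementary peacock. The required regularity in $(\tau,\lambda)$ follows by differentiating under the integral sign. The put function is within $\tau\Lambda+h$ of $P$, which gives the two bounds on $\dd$. For $0<i<M$, the weight $\rho_i$ is at least $\int_0^1(1-|x-x_i|/h)^+\,\partial_{xx}\Pi\,dx$. Hence
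\begin{equation}\label{eq:rho}
\rho_i\ge\frac{h\,\sigma(x_i)^2}{8\tau}.
\end{equation}

\emph{Step 3: verification of \eqref{eq:hyp}.} Let $E$ be the derivative of $\Pi$ in $\lambda$ or in $\tau$. We claim that on $[0,1]$
\begin{equation}\label{eq:E}
|E|\le b,\qquad|\partial_xE|\le b\,\sigma/\tau .
\end{equation}
For $\lambda$ we have $E=\gamma[G_{\mu_t}-G_{\mu'_t}]$, and \eqref{eq:E} holds with $b=\epsilon$ by \eqref{eq:d}. For $\tau$, differentiation gives
\[
E=\Lambda-\gamma[\log\gamma],\qquad\partial_xE=\partial_\tau\gamma[u]=-\Cov(\log\gamma,u)/\tau .
\]
By Jensen's inequality and \eqref{eq:size}, $0\le\gamma[\log\gamma]\le\Lambda$. Since $y\log^2y\le1$ on $[0,1]$, also $\gamma[\log^2\gamma]\le\Lambda^2+1$. So \eqref{eq:E} holds with $b=2\Lambda$.

At $x_0$ and $x_M$ the put function depends neither on time nor on the parameters. Hence $E=j=0$ there, and $E_ij_k-E_kj_i=0$ on the two outer edges. On the other edges, \eqref{eq:jx}, \eqref{eq:E} and then \eqref{eq:rho} give
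\begin{align*}
|E_ij_k-E_kj_i|&\le|E_i|\,|j_k-j_i|+j_i\,|E_k-E_i|\\
&\le Cb\Lambda\,j_i\,\frac{h\,\sigma(x_i)}\tau\le\frac{Cb\Lambda}{\sqrt\tau}\,j_i\sqrt{h\rho_i}.\qedhere
\end{align*}
\end{proof}

\end{document}
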